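# When Sequential Sampling Beats the Optimal Static Law in Stochastically Constrained Simulation Optimization on Finite Sets

Claude

*Autonomous unpublished manuscript*

Consider choosing the best feasible system among $r$ simulated systems whose objective and constraint outputs are independent and light-tailed. Hunter and Pasupathy found the largest rate $z^*$ at which fixed sampling proportions can drive the probability of false selection to zero. Their proportions depend on the distributions of all $r$ systems. We give a consistent sequential procedure that is told the output distribution of the best system, but not which system that is. For $r\ge3$, its rate strictly exceeds $z^*$ whenever the best system is no noisier than its competitors, in a sense made precise below, and the static optimum gives each competitor less than half the budget. No consistent procedure with this information can raise the constant one half. When all systems share the same symmetric additive noise, one further instance-dependent input, an objective cutoff, removes that restriction. For normal outputs with common variances, the procedure is within a factor $7/2$ of a local minimax bound. In an example with 101 systems its rate exceeds $100z^*$.

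## 1. Introduction

In stochastically constrained simulation optimization on a finite set, each system has an objective value and several constraint values, all observed through simulation. The aim is to spend a fixed budget so that the best feasible system is reported with high probability.

Hunter and Pasupathy [2013] solved this problem for *static* plans, which fix each system's share of the budget in advance. They derived the decay rate of the probability of false selection and characterized its maximum $z^*$. Their optimal shares require the distribution of every system, and hence the identity of the best one. The rate $z^*$ is therefore usually treated as an ideal for sequential procedures to approach. We ask two questions.

Q.1 Can a sequential procedure that knows less than the static optimum, and that remains consistent when its information is wrong, have a rate above $z^*$?

Q.2 How large can the gain be, and what prevents a larger one?

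A static plan must reserve enough effort for each competitor to withstand that competitor's luckiest run. A sequential plan can hold a single reserve and spend it on whichever competitor turns out to be lucky. We turn this observation into a concave program and compare it with the static one.

### 1.1 This Work in Context

The related literature falls into three groups, summarized in Table 1.

- *Static optima.* Glynn and Juneja [2004] treat the unconstrained problem and Hunter and Pasupathy [2013] the constrained one. Pasupathy et al. [2015] allow dependent outputs and many systems.

- *Sequential procedures without prior information.* Faizal and Nair [2022] analyze an elimination procedure for the constrained problem. Without constraints, Imbens et al. [2025] and Li and Wan [2026] improve on *equal* allocation. Li and Wan also show that tracking the optimal static shares can force a zero rate. Extending Degenne [2023], Goldberger [2026] proves, for $r\ge3$ in one-parameter exponential families, that every consistent procedure falls below $z^*$ on some instance.

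- *Sequential procedures with a known target.* Locatelli et al. [2016] assume that the best mean is known and that there are no constraints. They sample the system with the least evidence against having that mean, a rule they trace to Salomon and Audibert [2011], and report the most sampled system. For normal outputs their guaranteed rate is $1/(18\mathcal H)$, in the notation of Theorem 4.

Table 1: Guarantees on the rate of false selection, by the information used.

| Information used | No constraints | Stochastic constraints |
|---|---|---|
| All distributions, with labels | $z^*$ [Glynn and Juneja, 2004] | $z^*$ [Hunter and Pasupathy, 2013] |
| None | Above equal allocation [Imbens et al., 2025]; below $z^*$ somewhere [Goldberger, 2026] | Gap-based bound [Faizal and Nair, 2022] |
| Best system's mean or distribution, without its label | $1/(18\mathcal H)$ [Locatelli et al., 2016] | Above $z^*$, under the conditions of Theorem 2 |

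Our search step is a vector version of the rule of Locatelli et al. Bounding each competitor's sample size through the extreme value of the best system's index follows the boundary-crossing approach of Li et al. [2025]. Our upper bounds use the change-of-measure constructions of Carpentier and Locatelli [2016] and Degenne [2023]. The new elements are the rate program, the safeguards that give consistency under constraints, and the comparison with $z^*$.

### 1.2 Problem Statement

System $i\le r$ has objective mean $h_i$ and constraint means $g_{ij}$, $j\le s$. We seek

$$\arg\min_i h_i\quad\text{s.t.}\quad g_{ij}\ge\gamma_j\ \text{ for all } j\le s.$$

A procedure takes at most $n$ replications, choosing each system in light of earlier output. It then reports a system or "none." A report is correct if it names a feasible system of least objective, or says "none" when no system is feasible. Any other report is a false selection (FS). The *rate* of the procedure on an instance is

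$$e=\liminf_{n\to\infty}-\frac1n\log P\{FS\}.$$

### 1.3 Organization

Section 2 lists the contributions and Section 3 fixes notation and assumptions. Section 4 presents the procedure and bounds its rate. Section 5 compares that rate with $z^*$ and with upper bounds. Section 6 treats consistency and implementation, Section 7 gives examples, and Section 8 concludes.

## 2. Contributions

All results assume independent, light-tailed outputs.

C.1 We bound the rate of a consistent sequential procedure from below by concave programs (Theorems 1 and 5).

C.2 Our main result, Theorem 2, concerns $r\ge3$. Given only the best system's distribution, and provided that system is no noisier than its competitors, the procedure strictly beats every static allocation that gives each competitor less than half the budget. Under common symmetric noise, and with a suitable cutoff, it strictly beats every static allocation.

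C.3 We show that one half is sharp and that the noise condition cannot be dropped (Proposition 2). We also determine the best rate of consistent procedures tuned to a labelled instance (Theorem 3). For normal outputs with common variances, we prove that our procedure is nearly locally minimax (Theorem 4).

## 3. Preliminaries

### 3.1 Notation and Conventions

A replication of system $i$ is a vector $(H_i,G_{i1},\dots,G_{is})$ with mean $\mu_i$. Its coordinates are numbered $0,\dots,s$, so $\mu_{i0}=h_i$. Let $J_{ij}$ be the Cramér rate function of coordinate $j$, and put

$$I_i=J_{i0},\qquad K_i(y)=\sum_{j=0}^sJ_{ij}(y_j),\qquad \mathcal F=\{y:y_j\ge\gamma_j,\ 1\le j\le s\}.$$

The *plug-in choice* is the system with the least estimated objective among those whose sample mean lies in $\mathcal F$, or "none" if there is no such system. We write $\wedge$ and $\vee$ for minimum and maximum.

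In the analysis, the best feasible system is called system 1 and the others are *competitors*. For a competitor $i$ and $x\ge h_1$, define

$$J_*=\min_{j\ge1}J_{1j}(\gamma_j),\qquad V_i=\sum_{j:\,g_{ij}<\gamma_j}J_{ij}(\gamma_j),\qquad U_i(x)=I_i(x\wedge h_i)+V_i .$$

Thus $J_*$ is the cost for system 1 to look infeasible, and $U_i(x)$ is the cost for system $i$ to look feasible with objective at most $x$. Rate functions are monotone on each side of the mean, so

$$K_1(y)\ge J_*\ \text{ for } y\notin\mathcal F,\qquad K_i(y)\ge U_i(y_0\vee h_1)\ \text{ for } y\in\mathcal F. \tag{1}$$

For $c>h_1$, let

$$\kappa(c)=\min\Big\{J_*,\ I_1(c),\ \min_{i\ge2}U_i(c)\Big\},\qquad \kappa=\sup_{c>h_1}\kappa(c).$$

Considering $x\ge c$ and $x\le c$ separately gives

$$I_1(x)\vee U_i(x)\ge\kappa\quad\text{for all } x\ge h_1,\ i\ge2. \tag{2}$$

### 3.2 Assumptions

**Assumption 1.** *Replications are iid, and the $r(s+1)$ output streams are mutually independent. Each output has a finite moment generating function near the origin, and $g_{ij}\ne\gamma_j$ for all $i,j$.*

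A procedure is *consistent* if $P\{FS\}\to0$ on every instance satisfying Assumption 1. Rates are evaluated on instances that also satisfy the next assumption.

**Assumption 2.** *A feasible system exists, and $h_i\ne h_1$ for $i\ge2$. The interval $[\min_ih_i,\max_ih_i]$ lies in the interior of the set of means of exponential tilts of each $H_i$. Each $\gamma_j$ lies in the interior of the corresponding set for each $G_{ij}$.*

These assumptions correspond to those of Hunter and Pasupathy [2013] for iid replications, and both are in force in Sections 4 and 5. Hunter and Pasupathy show that static shares $\boldsymbol\alpha>0$ with $\sum_i\alpha_i=1$, followed by the plug-in choice, have rate

$$z(\boldsymbol\alpha)=\min\Big\{\alpha_1J_*,\ \min_{i\ge2}\inf_{x\ge h_1}\big[\alpha_1I_1(x)+\alpha_iU_i(x)\big]\Big\}. \tag{3}$$

Formula (3) combines their three types of competitor in one expression. Its maximum $z^*$ is attained at some $\boldsymbol\alpha^*>0$.

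## 4. Rate of the Probability of False Selection

The procedure has three inputs:

- a Borel *evidence function* $\psi:\mathbb R^{s+1}\to[0,\infty]$;
- a nondecreasing $\varphi:\mathbb R\to[0,\infty]$ with $\varphi(y_0)\le\psi(y)$ for $y\in\mathcal F$;
- a *cutoff* $c\in[-\infty,\infty)$, where $c=-\infty$ means that no cutoff is used.

We call the inputs *matched* if $\psi=K_1$ and $\varphi(x)=I_1(x\vee h_1)$. Matched $\psi$ and $\varphi$ depend only on the distribution of the best system.

**Algorithm 1.** Put $m=\lceil\sqrt n\,\rceil$ and $\mathcal G_n=\{y\in\mathcal F:y_0\le c+m^{-1/4}\}$.

1. *Pilot.* Take $m$ replications of each system. Let $k$ be the plug-in choice, or any system if none is estimated feasible.

2. *Probation* (skipped if $c=-\infty$). Take $m$ fresh replications of $k$, and continue one at a time while the mean of the fresh replications lies in $\mathcal G_n$. If the budget runs out with this mean in $\mathcal G_n$, report $k$. Otherwise set these replications aside.

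3. *Search.* Let $N_i$ and $\bar Y_i$ be the number and mean of system $i$'s pilot and search replications. Until the budget is spent, sample a system that minimizes the index $N_i\psi_i(\bar Y_i)$, where
$$\psi_i(y)=\begin{cases}\varphi(y_0)&\text{if } i=k,\ y\in\mathcal F,\ y_0>c,\\ \psi(y)&\text{otherwise.}\end{cases}$$

4. *Selection.* Report a system with the largest $N_i$ among those with $\bar Y_i\in\mathcal F$. If there is no such system, report "none."

Ties in Steps 3 and 4 go to $k$ when $k$ is among the tied systems. The special treatment of $k$ is what keeps the procedure consistent when the inputs are wrong.

For a competitor $i$ and $a>0$, define

$$C_i(a)=\inf_y\,[a\psi(y)+K_i(y)],\qquad B_i(a)=\inf_{y\in\mathcal F,\ y_0>c}[a\varphi(y_0)+K_i(y)].$$

Let $C_i^k=C_i$ for $i\ne k$, and $C_k^k=C_k\wedge B_k$. For each $k\le r$, consider the concave program

$$\begin{aligned}\text{Problem }R_k:\qquad \sup\ z\quad\text{s.t.}\quad \alpha_1J_*&\ge z,\\ C_i^k(\alpha_i)&\ge z,\quad i\ge2,\\ C_i^k(\alpha_1+\alpha_i)&\ge2z,\quad i\ge2,\\ \textstyle\sum_i\alpha_i&\le1,\quad\boldsymbol\alpha>0.\end{aligned}$$

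Let $z^\sharp$ be the smallest of the $r$ values. The variables $\alpha_i$ appear only in the analysis. In (3), a competitor's own rate function is weighted by its share $\alpha_i$. In Problem $R_k$ it has weight one, for every competitor at once.

**Theorem 1.** *Suppose $\psi\le K_1$. The rate of Algorithm 1 satisfies $e\ge z^\sharp$ if $c=-\infty$, and $e\ge z^\sharp\wedge\kappa(c)$ if $c>h_1$.*

*Proof.* Generate the probation replications from separate, independent streams. By a union bound, it suffices to treat the algorithm with $k$ fixed in advance. Let $(z,\boldsymbol\alpha)$ be feasible for $R_k$ with $z>0$, and with $z\le\kappa(c)$ if $c>h_1$. Let $T$ be the number of probation replications.

Write $\bar Y_i(t)$ for the mean of the first $t$ replications in system $i$'s main stream, and put

$$L_i=\max_{t\le n}\,tK_i(\bar Y_i(t)),\qquad L=\sum_iL_i .$$

*The search.* The index of system 1 never exceeds $L_1$. Suppose competitor $i$ is sampled in Step 3, and let $t=N_i-1$ be its count when it was last chosen. Then $t\psi_i(\bar Y_i(t))\le L_1$, so $tC_i^k(a)\le aL_1+L_i$ for all $a>0$. Whether or not $i$ is sampled, its final count therefore satisfies

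$$z(N_i-m)\le\alpha_iL_1+L_i,\qquad 2z(N_i-m)\le(\alpha_1+\alpha_i)L_1+L_i. \tag{4}$$

Step 4 can err in two ways.

- If $\bar Y_1\notin\mathcal F$, then (1) gives $zN_1\le\alpha_1J_*N_1\le\alpha_1L_1$. Add the first inequality of (4) for every competitor.
- Otherwise $N_1\le N_l$ for some competitor $l$. Bound $z(N_1-m)+z(N_l-m)$ by the second inequality of (4) for $l$, and add the first for the remaining competitors.

In both cases $L\ge z(n-T-rm)$. Since $T$ is independent of $L$, Lemma 2 in the Appendix shows that, given entry into Step 3 with $T=t$, the error probability is at most $\exp\{-z(n-t)+o(n)\}$, uniformly in $t$. This settles the case $c=-\infty$.

*The probation.* Let $c>h_1$. By Chernoff's bound, the mean of $t$ replications of system 1 lies outside $\mathcal G_n$ with probability at most $(s+1)\exp\{-t\kappa(c)\}$. The mean of $t$ replications of a competitor $k$ lies inside $\mathcal G_n$ with probability at most $\exp\{-tU_k(c+m^{-1/4})\}$, and $U_k(c+m^{-1/4})\to U_k(c)\ge z$.

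A false report in Step 2 thus has probability at most $\exp\{-zn+o(n)\}$. Leaving probation at time $t$ has probability at most $\exp\{-zt+o(n)\}$, uniformly in $t$. For $k=1$, this follows from the first bound at time $t$. For $k\ne1$ and $t>m$, it follows from the second at time $t-1$. For $t=m$, it holds because $m=o(n)$. Multiplying by the search bound and summing over $t\le n$ completes the proof. □

## 5. Comparison with the Optimal Allocation Strategy

### 5.1 Strict Improvement

For $a,b>0$, the cost for systems 1 and $i$ to meet in coordinate $j$ is

$$M_{ij}(a,b)=\inf_x\,[aJ_{1j}(x)+bJ_{ij}(x)].$$

Let $\mathcal A_i$ consist of the constraints that competitor $i$ violates, together with coordinate $0$ if $h_i>h_1$. This set is nonempty, and $M_{ij}$ is finite for $j\in\mathcal A_i$. The following condition is what we mean by "the best system is no noisier than its competitors."

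**Condition N.** *$M_{ij}(a,b)\ge M_{ij}(b,a)$ whenever $0<a\le b$, $i\ge2$ and $j\in\mathcal A_i$.*

An instance has *common symmetric noise* if, for each $j$, the centered output in coordinate $j$ has a symmetric distribution that is the same for all systems.

**Proposition 1.** *Under common symmetric noise, Condition N holds with equality. Its inequality also holds for a pair $(i,j)$ in either of the following cases:*

*(i) both outputs are normal, and system 1's variance is no larger than system $i$'s;*

*(ii) both outputs belong to one regular natural exponential family whose variance does not decrease as the mean moves from $\mu_{1j}$ to $\mu_{ij}$.*

*Proof.* See Appendix. □

Case (ii) covers exponential and Poisson outputs when smaller values are preferred. We can now state the main result.

**Theorem 2.** *Let $r\ge3$, and run Algorithm 1 with matched inputs.*

*(a) Suppose Condition N holds and $c=-\infty$. Then $e>z(\boldsymbol\alpha)$ for every static allocation with $\alpha_i<1/2$ for all $i\ge2$. In particular, $e>z^*$ if $\boldsymbol\alpha^*$ has this property.*

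*(b) Suppose the noise is common and symmetric. Then there are cutoffs $c>h_1$ with $\kappa(c)>z^*$, and $e>z^*$ for each of them.*

In part (a), a single procedure serves for all configurations of competitors and all labellings. The proof rests on the following inequalities.

**Lemma 1.** *Assume Condition N, and let $M=M_{ij}$ with $j\in\mathcal A_i$. Let $a,b>0$ and $\beta=a+b<1$. Then $M(b,1)>M(a,b)$. If $b<1/2$, or if $M$ is symmetric, then also $M(\beta,1)>2M(a,b)$.*

*Proof.* The function $M$ is nondecreasing, positively homogeneous and superadditive. It is also strictly increasing in its second argument. To see this, note that its infimum is attained. The minimizer is not $\mu_{ij}$: if $J_{1j}(\mu_{ij})$ is finite, moving a fraction $\tau$ of the way to $\mu_{1j}$ lowers $J_{1j}$ by at least $\tau J_{1j}(\mu_{ij})$, by convexity, and raises $J_{ij}$ by $O(\tau^2)$. Hence $J_{ij}>0$ at the minimizer, and lowering the second argument lowers $M$.

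If $b\ge a$, then $M(b,1)>M(b,b)\ge M(a,b)$. If $b<a$, then $M(b,1)>M(b,a)\ge M(a,b)$.

If $b\le a$ or $M$ is symmetric, then
$$2M(a,b)\le M(a,b)+M(b,a)\le M(\beta,\beta)<M(\beta,1).$$
In the remaining case $a<b<1/2$, we have $2M(a,b)=M(2a,2b)<M(\beta,1)$. □

*Proof of Theorem 2.* Fix the static allocation $\boldsymbol\alpha$, taking $\boldsymbol\alpha=\boldsymbol\alpha^*$ in part (b). Write $z=z(\boldsymbol\alpha)>0$ and $\beta_i=\alpha_1+\alpha_i$. Since $r\ge3$, each $\beta_i<1$, and Lemma 4 in the Appendix supplies the cutoffs in part (b). We show that every competitor satisfies

$$C_i(\alpha_i)\wedge B_i(\alpha_i)>z,\qquad C_i(\beta_i)\wedge B_i(\beta_i)>2z. \tag{5}$$

*The function $C_i$.* Put $M_i=\sum_{j\in\mathcal A_i}M_{ij}$. Let $O_i=M_{i0}$ if $h_i>h_1$, and $O_i=0$ otherwise. By (3),

$$O_i(\alpha_1,\alpha_i)+\alpha_iV_i\ge z. \tag{6}$$

We claim that $M_i(\alpha_1,\alpha_i)\ge z$. If the minimizer for some violated constraint $j$ lies below $\gamma_j$, that term alone is at least $\alpha_1J_*\ge z$. Otherwise each violated constraint contributes at least $\alpha_iJ_{ij}(\gamma_j)$, and (6) proves the claim. Since $C_i(a)\ge M_i(a,1)$, summing Lemma 1 over $j\in\mathcal A_i$ gives both inequalities for $C_i$.

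*The function $B_i$.* By (1), $B_i(a)\ge O_i(a,1)+V_i$. Either $h_i>h_1$ or $V_i>0$. Lemma 1 and (6) therefore give $B_i(\alpha_i)>z$, and they give $B_i(\beta_i)>2z$ when $\alpha_i<1/2$.

It remains to treat $\alpha_i\ge1/2$ in part (b). Take $y\in\mathcal F$ with $y_0>c$, and put $A=I_1(y_0)$ and $U=U_i(y_0)\le K_i(y)$. We may assume $A<\infty$. We have $A\ge\kappa(c)>z$, and $\alpha_1A+\alpha_iU\ge z$ by (3). If $A\ge U$, then

$$\beta_iA+U=2(\alpha_1A+\alpha_iU)+(\alpha_i-\alpha_1)A-(2\alpha_i-1)U\ge2z+(1-\beta_i)z.$$

If $A<U$, then $U\ge z/\beta_i$, so $\beta_iA+U\ge(\beta_i+1/\beta_i)z$. Both bounds exceed $2z$ and are independent of $y$. This proves (5).

*Conclusion.* Multiply every $\alpha_i$, $i\ge2$, by $1-\epsilon$, and give the freed weight to $\alpha_1$. Then $\alpha_1J_*>z$, and no $\beta_i$ decreases. From the definitions, $C_i((1-\epsilon)a)\ge(1-\epsilon)C_i(a)$, and likewise for $B_i$. So (5) persists for small $\epsilon$. Every Problem $R_k$ thus has value above $z$, and Theorem 1 applies. □

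### 5.2 Limits on the Improvement

Both restrictions in Theorem 2(a) reflect limits on all procedures with the same information.

**Proposition 2.** *(i) Let $r\ge3$ and $\rho\in(1/2,1)$. There are two unit-variance normal instances, with the same system 1 and with $\alpha_i^*<\rho$ for all $i\ge2$, such that every consistent procedure has $e<z^*$ on at least one of them.*

*(ii) For all large $r$, there is an instance with Bernoulli objectives, and a static allocation with $\alpha_i<1/2$ for all $i\ge2$, such that every procedure has a smaller rate than this allocation's on some relabelling of the instance.*

*Proof.* See Appendix. □

The next theorem gives the exact limit when a procedure may be tuned to the whole labelled instance, as $\boldsymbol\alpha^*$ is. It needs no condition on the noise. Faizal and Nair [2022] give a related upper bound for two normal systems.

**Theorem 3.** *The supremum of $e$ over all consistent procedures equals $\kappa$. Moreover $z^*\le\kappa\le rz^*$, and the first inequality is strict if $r\ge3$.*

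*Proof.* See Appendix. □

The procedure used to prove Theorem 3 favors a known label. Without the label there is also a search cost, which we determine for normal outputs.

Let coordinate $j$ be normal with the same variance $\sigma_j^2$ in every system, and define

$$D_i=\sum_{j=0}^s\frac{(\mu_{ij}-\mu_{1j})^2}{2\sigma_j^2},\qquad \mathcal H=\sum_{i\ge2}\frac1{D_i}.$$

Form a reference instance by replacing system 1 with a copy of a competitor of smallest $D_i$. Let $P^{(l)}$ be the reference instance with the original best system put in position $l$. Then $P^{(1)}$ is the given instance. Up to relabelling, each other $P^{(l)}$ differs from it in at most one competitor.

**Theorem 4.** *For normal outputs with common variances, Algorithm 1 with matched inputs and $c=-\infty$ satisfies*

$$e\ge\Big(\mathcal H+\frac9{4\kappa}\Big)^{-1},\qquad \min_le(P^{(l)})\ge\Big(\mathcal H+\frac5{2\kappa}\Big)^{-1}.$$

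*Every consistent procedure satisfies $\min_le(P^{(l)})\le(\mathcal H\vee\kappa^{-1})^{-1}$.*

On this family, Algorithm 1 is therefore within a factor $\min\{7/2,\ 1+5/(2\kappa\mathcal H)\}$ of the minimax rate.

*Proof.* By (1) and (2), $K_1\vee K_i\ge\kappa$ everywhere, and $\varphi(y_0)\vee K_i(y)\ge\kappa$ on $\mathcal F$. Hence $C_i(a)\wedge B_i(a)\ge a\kappa$ for $a\le1$. Evaluating $K_1\vee K_i$ at $(\mu_1+\mu_i)/2$ gives $D_i\ge4\kappa$. Direct minimization gives $C_i(a)=D_ia/(1+a)$.

Let $z=(\mathcal H+9/(4\kappa))^{-1}$, so that $z<\kappa/2$. In Problem $R_k$, take $\alpha_1=\alpha_k=z/\kappa$ and $\alpha_i=z/(D_i-z)$ for $i\ne1,k$. The constraints for systems $1$ and $k$ hold because $J_*\ge\kappa$ and by the bound just given. For the other systems, $C_i(\alpha_i)=z$ and $C_i(\alpha_1+\alpha_i)\ge D_i\alpha_1/2\ge2z$. Finally,

$$\sum_i\alpha_i\le\frac{2z}\kappa+\frac{z\mathcal H}{1-z/(4\kappa)}\le1,$$

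because $z\mathcal H=1-9z/(4\kappa)\le(1-2z/\kappa)(1-z/(4\kappa))$. Theorem 1 gives the first bound. Passing to $P^{(l)}$ does not decrease $\kappa$ and increases $\mathcal H$ by at most $1/(4\kappa)$, which gives the second.

For the upper bound, Theorem 3 gives $e(P^{(1)})\le\kappa$. Inequality (8) in the Appendix, applied to the reference instance, gives $\min_le(P^{(l)})\le1/\mathcal H$. □

## 6. Consistency and Implementation

### 6.1 Consistency under Arbitrary Inputs

A static plan remains consistent when its shares are computed from the wrong model. Algorithm 1 has the same property.

**Theorem 5.** *Algorithm 1 is consistent for all inputs $(\psi,\varphi,c)$ allowed in Section 4, whether or not $\psi\le K_1$.*

*Proof.* Fix an instance satisfying Assumption 1. By the law of the iterated logarithm, with probability tending to one, every running mean based on at least $m$ replications is within $m^{-1/4}$ of its expectation in each coordinate. We work on this event with $n$ large. Feasibility, and every strict ordering of objective means, is then estimated correctly at all times.

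If no system is feasible, any probation ends at once and Step 4 reports "none." Otherwise $k$ is a correct answer. If $h_k\le c$, probation never ends and $k$ is reported.

If $h_k>c$, any probation ends at once. Let $l$ be feasible with $h_l>h_k$. Throughout the search,

$$\psi_k(\bar Y_k)=\varphi(\bar Y_{k0})\le\varphi(\bar Y_{l0})\le\psi(\bar Y_l).$$

Since ties go to $k$, system $l$ is sampled only when $N_l<N_k$. Thus $N_l\le N_k$ at the end, and $l$ is not reported. No infeasible system is reported either, so the report is correct. □

### 6.2 Implementation

Each search step updates one index, and no optimization problem is solved during sampling.

Theorem 1 also applies when the best system is known only roughly. Suppose the outputs are normal with unit variances, and it is known that $h_1\le\theta_0$ and $g_{1j}\ge\theta_j$. Then one may use

$$\varphi(x)=\tfrac12(x-\theta_0)_+^2,\qquad \psi(y)=\varphi(y_0)+\tfrac12\sum_{j\ge1}(\theta_j-y_j)_+^2 ,$$

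where $\theta_0=\infty$ is allowed. These inputs satisfy $\psi\le K_1$. Theorem 2 is claimed only for matched inputs, but Example 2 shows that rough information can give a large gain.

## 7. Numerical Examples

Both examples use unit-variance normal outputs and one constraint with $\gamma=0$. All values are computed from the formulas above.

**Example 1.** Take the first example of Hunter and Pasupathy [2013], with $h=(0,2,2)$ and $g=(1.5,1,2)$. Here $z^*\approx0.3431$ and $\kappa=0.5$. With matched inputs and no cutoff, $C_i(a)\wedge B_i(a)\ge2a/(1+a)$. The point

$$\alpha_1=2\sqrt3-3,\qquad\alpha_2=\alpha_3=2-\sqrt3,\qquad z=1-1/\sqrt3\approx0.4226$$

is feasible for every Problem $R_k$. The rate thus exceeds $z^*$ by at least 23 percent.

**Example 2.** Let $r=101$ and $g_1=11$. Let every competitor be infeasible and better, with $g_i=-1$ and $h_i<h_1$. Then $z^*=(200+2/121)^{-1}<1/200$ and $\kappa=1/2$.

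Suppose we know only that the best feasible system has constraint mean at least 11. Use $\psi(y)=\frac12(11-y_1)_+^2$ and $\varphi=0$, so that $C_i(a)=72a/(1+a)$. Take $\alpha_1=43/143$ and $\alpha_i=1/143$ for $i\ge2$.

- With no cutoff, $B_i\ge1/2$. Theorem 1 gives $e\ge1/4>50z^*$.
- With $c=h_1+1$, we have $B_i\ge1$ and $\kappa(c)=1/2$. Theorem 1 gives $e\ge1/2>100z^*$. By Theorem 3, no consistent procedure does better.

## 8. Summary and Concluding Remarks

For $r\ge3$, the optimal static rate is never the best rate available to consistent procedures. Under Condition N, it can be exceeded with knowledge of the best system's distribution alone, provided the static optimum gives no competitor half the budget. Under common symmetric noise, a suitable cutoff removes the proviso.

Two limitations should be noted.

(i) Theorem 1 is a lower bound on the rate, and we do not claim that it is exact in general. The cutoff in Theorem 2(b) depends on the competitors. Proposition 2(i) shows that some such dependence is unavoidable.

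(ii) We retain independence between the objective and constraint outputs. It is used both in the tail bounds and in the comparison with $z^*$, and we have not proved Theorem 2 without it.

## Appendix

### A.1 Useful Results

**Lemma 2.** *For $n\ge2$ and $u\ge0$, the variable $L$ in the proof of Theorem 1 satisfies*
$$P\{L\ge u\}\le(2n^2)^{r(s+1)}\exp\{-(1-1/n)u\}.$$

*Proof.* Let $X_{ij}=\max_{t\le n}tJ_{ij}(\bar Y_{ij}(t))$. The two-sided Chernoff bound [Dembo and Zeitouni, 1998, Section 2.2] gives $P\{tJ_{ij}(\bar Y_{ij}(t))>v\}\le2\exp(-v)$. Hence $P\{X_{ij}>v\}\le2n\exp(-v)$, and integration gives $E\exp\{(1-1/n)X_{ij}\}\le2n^2$. The $X_{ij}$ are independent and $L\le\sum_{i,j}X_{ij}$, so Markov's inequality applies. □

**Lemma 3.** *Fix a procedure and an instance $Q$. There are nonnegative vectors $w$ and $p$, each with sum at most one, with the following property. If $P$ has unique best feasible system $l$, and each $P_i$ is equivalent to $Q_i$ with finite divergence, then*

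$$(1-p_l)\,e(P)\le\sum_iw_i\,\mathrm{KL}(Q_i\|P_i), \tag{7}$$

*where $0\cdot\infty=0$. If the procedure is consistent, $Q$ satisfies Assumption 1, and $l$ is an incorrect answer under $Q$, then $p_l=0$.*

*Proof.* Let $n_i$ be the total number of replications of system $i$. For any event $E$ determined by the procedure, Lemma 1 of Kaufmann et al. [2016] gives

$$\sum_iE_Q[n_i]\,\mathrm{KL}(Q_i\|P_i)\ge \mathrm{kl}(Q(E),P(E))\ge Q(E)\log\frac1{P(E)}-\log2,$$

where $\mathrm{kl}$ is the binary divergence. Let $E$ be the event that $l$ is not reported. Divide by $n$, and pass to a subsequence along which $E_Q[n_i]/n\to w_i$ and $Q\{\text{report } i\}\to p_i$ for all $i$. The subsequence does not depend on $P$. □

Suppose that, for each $l$, an instance $P^{(l)}$ differs from $Q$ only in system $l$ and has $l$ as its unique best feasible system. Put $d_l=\mathrm{KL}(Q_l\|P^{(l)}_l)$, and suppose $0<d_l<\infty$. Dividing (7) by $d_l$ and summing gives

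$$\min_le(P^{(l)})\le\Big(\sum_l\frac1{d_l}-\max_l\frac1{d_l}\Big)^{-1}. \tag{8}$$

**Lemma 4.** *Let $h_u=\max_ih_i$.*

*(i) For each $\zeta>0$, there are $c>h_1$ and $x\in[h_1,h_u]$ with $I_1(x)\le\zeta\le I_1(c)$ and $U_i(x)=U_i(c)$ for all $i\ge2$.*

*(ii) Every static allocation satisfies $\kappa\ge z(\boldsymbol\alpha)/\max_{i\ge2}(\alpha_1+\alpha_i)$.*

*Proof.* (i) If $I_1(h_u)\ge\zeta$, use continuity to choose $x=c$ with $I_1(c)=\zeta$. Otherwise take $x=h_u$ and $c$ large. This works because $I_1(c)\to\infty$ and each $U_i$ is constant beyond $h_u$.

(ii) Apply (i) with $\zeta$ equal to the right-hand side. By (3),
$$\alpha_1\zeta+\alpha_iU_i(c)\ge z(\boldsymbol\alpha)\ge(\alpha_1+\alpha_i)\zeta,$$
so $U_i(c)\ge\zeta$. Also $J_*\ge z(\boldsymbol\alpha)/\alpha_1\ge\zeta$. Hence $\kappa(c)\ge\zeta$. □

### A.2 Proofs of Propositions 1 and 2 and Theorem 3

*Proof of Proposition 1.* Under common symmetric noise, the reflection $x\mapsto\mu_{1j}+\mu_{ij}-x$ exchanges the two rate functions, so $M_{ij}$ is symmetric.

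In case (i), the claim follows from
$$M_{ij}(a,b)=\frac{(\mu_{ij}-\mu_{1j})^2}{2(\sigma_{1j}^2/a+\sigma_{ij}^2/b)}.$$

In case (ii), let $\Lambda$ be the log-partition function, let $\eta_1,\eta_i$ be the natural parameters, and put $f(t)=\Lambda((1-t)\eta_1+t\eta_i)$. The rate function at parameter $\eta$ is $\Lambda^*(x)-\eta x+\Lambda(\eta)$, where $\Lambda^*$ is the convex conjugate. Hence

$$M_{ij}(1-t,t)=(1-t)f(0)+tf(1)-f(t).$$

By hypothesis $f''$ is nondecreasing. The difference $M_{ij}(1-t,t)-M_{ij}(t,1-t)$ vanishes at $t=1/2$ and as $t\to1$. Between these points its second derivative is $f''(1-t)-f''(t)\le0$, so the difference is nonnegative there. Homogeneity completes the proof. □

*Proof of Proposition 2.* (i) Let $s=1$, $\gamma=0$ and $\mu_1=(0,1)$. Choose $\rho'\in(1/2,\rho)$ and $\tau\in(0,\rho'-1/2)$. Choose $b>0$ with $\rho'b^2=1-\rho'$, and $d\in(0,1)$ with $d^2<(\rho'-1/2-\tau)b^2$.

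For small $\epsilon>0$, let instance $P$ have $\mu_2=(d,\epsilon)$ and instance $P'$ have $\mu_2=(d,-b)$. With only two systems,

$$z^*(P)=d^2/8,\qquad z^*(P')\ge\rho'b^2/2=(1-\rho')J_*.$$

Add to both instances the same $r-2$ feasible systems with a very large objective. This lowers the optimal rates by an arbitrarily small amount. In $P$, the inequality $z^*\le\alpha_1^*(1-\alpha_1^*)d^2/2$ then forces $\alpha_1^*$ close to $1/2$. In $P'$, the inequality $\alpha_1^*J_*\ge z^*$ gives $\alpha_1^*>1-\rho$. In both instances, each competitor therefore receives less than $\rho$.

Let $Q$ have the same added systems, and give systems 1 and 2 the means $((\frac12+\tau)d+\epsilon,\,1)$ and $((\frac12+\tau)d,\,\epsilon)$. System 1 is an incorrect answer under $Q$. Inequality (7) and $w_1\le1-w_2$ give

$$e(P)\le\frac{d^2}2\Big[\frac14+\tau^2+\tau(1-2w_2)\Big]+O(\epsilon),\qquad e(P')\le\frac{d^2+w_2b^2}2+O(\epsilon).$$

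If $w_2>1/2+\tau$, the first bound is at most $d^2/8-\tau^2d^2/2+O(\epsilon)$. Otherwise, by the choice of $d$, the second is below $\rho'b^2/2$ by a fixed margin, up to $O(\epsilon)$. Neither margin depends on the procedure. Taking $\epsilon$ small and the added objectives large proves the claim.

(ii) Let all systems have the same feasible normal constraint output. Let $H_1$ be Bernoulli$(0.5)$ and every other $H_i$ be Bernoulli$(0.99)$. Take $\alpha_1=r^{-1/2}$ and divide the rest equally. Since $\alpha_1/\alpha_i\to\infty$, formula (3) gives

$$rz(\boldsymbol\alpha)\to I_2(h_1)=\mathrm{kl}(0.5,0.99)>1.6.$$

Now apply (8) with $Q$ consisting of $r$ competitors. Under any procedure, some relabelling has $e\le\mathrm{kl}(0.99,0.5)/(r-1)<0.64/(r-1)$. □

*Proof of Theorem 3.* Lemma 4(ii) gives $z^*\le\kappa$, strictly if $r\ge3$. By (2) and (3), equal allocation has rate at least $\kappa/r$, so $\kappa\le rz^*$.

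*Upper bound.* Let $\zeta>\kappa$, and take $c$ and $x$ from Lemma 4(i). Since $\kappa(c)<\zeta$, one of two cases holds.

- If $J_*<\zeta$, form $Q$ by exponentially tilting the corresponding constraint of system 1 to a mean just below its threshold.
- If $U_i(x)<\zeta$ for some $i$, tilt $H_1$ to a mean just above $x$. Tilt $H_i$ to mean $x\wedge h_i$, and tilt each violated constraint of $i$ to a mean just above its threshold.

In both cases $Q$ satisfies Assumption 1, and system 1 is an incorrect answer under $Q$. The divergence of a tilted law from the original equals the rate function at the tilted mean. So for any $\epsilon>0$, each system's divergence can be made at most $\zeta+\epsilon$. Inequality (7) gives $e\le\zeta+\epsilon$, and hence $e\le\kappa$.

*Lower bound.* We use a short pilot followed by a confirmatory stage, a device from the sequential design of experiments [Chernoff, 1959; Kiefer and Sacks, 1963]. Fix $c>h_1$, run the pilot of Algorithm 1, and let $k$ be the plug-in choice, possibly "none."

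- If $k=1$, report 1.
- If $k$ is another system whose pilot mean lies in $\mathcal G_n$, spend the remaining budget on $k$. Report $k$ if the mean of the new replications lies in $\mathcal G_n$, and report 1 otherwise.
- In all other cases, spend the remaining budget on system 1. Report $k$ if the mean of the new replications lies outside $\mathcal G_n$, and report 1 otherwise.

The two Chernoff bounds in the proof of Theorem 1 give $e\ge\kappa(c)$.

To check consistency, take any instance satisfying Assumption 1. The following statements hold with probability tending to one. The answer $k$ is correct. If $k$ is a system with $h_k\le c$, its sample means lie in $\mathcal G_n$. Otherwise every system is infeasible or has objective above $c$, so no sample mean lies in $\mathcal G_n$. In each case $k$ is reported. Taking the supremum over $c$ completes the proof. □
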